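# Dynamic Assortment Planning Under Nested Logit Models with Finite Inventories

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller has $M$ nests of $N$ products, a fixed stock of each product, and a season of $T$ customers who choose by a nested logit model. The preference weights are unknown. We determine, up to logarithmic factors, the minimax regret against the best policy that knows them. Suppose that the dissimilarity parameters are known, bounded away from zero and at most $\bar\gamma$, and that the no-purchase probability is bounded below. Then the minimax regret is

$$\tilde\Theta\Big(\sqrt{MT\,\min\{N,\,(T/M)^{1/(3-2\bar\gamma)}\}}\Big)$$

whenever the minimum exceeds a fixed power of $\log T$. Regret thus grows like $\sqrt N$ up to a critical catalog size and then stops growing. For $\bar\gamma<1$ and fixed $M$, it is $\tilde O(T^{(2-\bar\gamma)/(3-2\bar\gamma)})$ for all stock levels, even if products far outnumber customers. Under the multinomial logit model ($\bar\gamma=1$), no power of $T$ below one is attainable uniformly in $N$. The policy for large catalogs rehearses the season on small random samples of products and then applies nested booking limits.

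## 1. Introduction

A retailer of seasonal goods decides, customer by customer, which of its remaining products to display. When the products fall into categories, demand is commonly described by the nested logit model: a customer picks a category, or nest, and then a product in it. The preference weights of new products have to be learned from sales. The cost of learning is measured by regret, the revenue lost relative to a seller who knows the weights.

Chen, Shi, Wang and Zhou (2021) initiated the study of this problem, with unlimited stock. They proved a regret bound of $\tilde O(\sqrt{MNT}+MN^2)$ and a lower bound of $\Omega(\sqrt{MT})$. They asked how regret depends on $N$, conjectured that the factor $\sqrt N$ is unavoidable, and named inventory constraints as a feature still to be incorporated. Their guiding idea was that a seller need not estimate products one at a time.

Finite stocks put this idea under strain. Whether a cheap product should be displayed today depends on which expensive products will sell out later. Each product may have only a few units, so little can be learned about it before it is gone. Existing guarantees for assortment learning with inventories concern the multinomial logit (MNL) model and grow with the number of products. They are vacuous when products outnumber customers.

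Our first contribution is a pair of policies, the better of which has regret

$$\tilde O\big(\sqrt{MN_*T}\big),\qquad N_*:=\min\{N,\,(T/M)^{1/(3-2\bar\gamma)}\}$$

(Theorems 1 and 2). For large catalogs, the exponent of $T$ depends on the dissimilarity parameter. It tends to $2/3$ as $\bar\gamma\to0$, equals $3/4$ at $\bar\gamma=1/2$, and tends to $1$ as $\bar\gamma\to1$.

Our second contribution is a matching lower bound (Theorem 3). It shows that inventories force the factor $\sqrt N$ up to the critical size. It also reverses the usual comparison of the two choice models. With unlimited stock, MNL is the easier model, with regret $O(\sqrt T)$ for any $N$. With finite stocks and a large catalog, MNL has regret $T/\mathrm{polylog}(T)$, while every $\bar\gamma<1$ allows a polynomially smaller regret.

The main technical points are the following.

1. **Reduction to booking limits.** Up to an error of $\tilde O(\sqrt{MT})$, the optimal revenue depends on the weights only through the sell-through curves of the revenue-ordered sets. Nested booking limits attain it, whatever $N$ is.
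2. **Accelerated pilots.** A random fraction $p$ of a large nest holds a fraction $p$ of its stock but attracts a fraction $p^{\gamma}$ of its demand. It therefore passes through a whole season in a fraction $p^{1-\gamma}$ of the time. Balancing the delay $p^{1-\gamma}T$ against the sampling error $\sqrt{MT/p}$ gives the rate. Under MNL there is no acceleration.
3. **Multilevel estimation.** Sampling whole products is too noisy when stocks are deep. We combine long runs on few products with short runs on many, and align them by reconstructing an unobserved clock from no-purchase counts.
4. **Moment matching.** For the lower bound we build two populations of products that look alike early in the season but sell out differently. Below the critical size, accelerating even one product costs too much.

We assume known dissimilarity parameters and bounded total attraction; Chen et al. (2021) need neither assumption. Our lower bound uses finite stocks, so it does not decide their conjecture for unlimited stock.

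### 1.1. Related Works

Davis, Gallego and Topaloglu (2014) showed that optimal static assortments are revenue-ordered within each nest. With inventories and a known choice model, the standard tools are fluid programs (Liu and van Ryzin 2008, Gallego, Ratliff and Shebalov 2015). Li, Wang and Zhang (2026) obtain a model-dependent constant regret for a known MNL model, and stress that fluid programs can overstate the optimum. For this reason our benchmark is the optimal policy itself. Nested booking limits are a classical control (Talluri and van Ryzin 2004).

For learning under MNL without inventories, the minimax regret is $\tilde\Theta(\sqrt{NT})$ under a cardinality constraint (Agrawal et al. 2019, Chen and Wang 2018) and $\Theta(\sqrt T)$ without one (Chen, Wang and Zhou 2018). The use of no-purchases as a clock is due to Agrawal et al. (2019). Estimating level sets as aggregates, on a grid of revenue thresholds, is due to Chen et al. (2021).

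Learning with inventories is a case of bandits with knapsacks (Badanidiyuru, Kleinberg and Slivkins 2018). The closest works are Cheung and Simchi-Levi (2017), Miao, Wang and Zhang (2021) and Aznag, Goyal and Perivier (2021), which treat MNL. The last obtains regret $\tilde O(N+\sqrt{NT})$ when stocks grow nearly linearly in $T$, and a larger additive term for smaller stocks.

Several of our tools come from elsewhere. Pre-season merchandise tests are a retail practice (Fisher and Rajaram 2000). The telescoping estimator is multilevel Monte Carlo (Giles 2008). The logarithmic bonus in Section 3.3 follows ideas from contextual bandits (Agarwal et al. 2014, Simchi-Levi and Xu 2022). Priors with matching moments are standard in the estimation of nonsmooth functionals (Lepski, Nemirovski and Spokoiny 1999, Cai and Low 2011), and the difficulty they capture here resembles that of predicting unseen species (Orlitsky, Suresh and Wu 2016).

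### 1.2. Notations and paper organization

Constants may depend on the quantities $\underline\gamma,\bar\gamma,U$ of Section 2.1 and on nothing else. Tildes hide powers of $\log T$, but not of $\log N$. We assume that $T$ is large and $M\le T$, and we put $\Lambda=\lceil C_0\log T\rceil$ for a large constant $C_0$. An event holds *with high probability* (w.h.p.) if it fails with probability at most $T^{-C}$, where $C$ can be made as large as needed by enlarging $C_0$ and the hidden constants. Union bounds over polynomially many such events are taken without comment.

Section 2 gives the model and the reduction. Section 3 gives the policies, Section 4 the lower bound, and Section 5 concludes. The lemmas are proved at the end.

## 2. Model specifications and policy space reductions

### 2.1. The nested logit model with inventories

Product $j\in[N]$ of nest $i\in[M]$ has a known revenue $r_{ij}$, a known stock $c_{ij}\in\{0,\dots,T\}$ and an unknown weight $v_{ij}>0$. Nest $i$ has a known dissimilarity parameter $\gamma_i$. Write $\beta_i=1-\gamma_i$ and $V_i(S)=\sum_{j\in S}v_{ij}$.

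Each of $T$ customers is offered sets $S_1,\dots,S_M$ of products that are in stock. The customer buys one unit of $j\in S_i$ with probability

$$\frac{v_{ij}\,V_i(S_i)^{-\beta_i}}{1+\sum_{i'}V_{i'}(S_{i'})^{\gamma_{i'}}},\tag{1}$$

and otherwise buys nothing. The seller observes the outcome. We assume:

- **(A1)** $0\le r_{ij}\le1$ and $0<\underline\gamma\le\gamma_i\le\bar\gamma\le1$.
- **(A2)** $\sum_iu_i\le U$, where $u_i=V_i([N])^{\gamma_i}$ and $U\ge1$ is a known constant.

By (A2), each customer leaves with probability at least $1/(1+U)$. There is no lower bound on weights or stocks.

Let $\mathrm{OPT}$ be the largest expected revenue of a policy that knows the weights. The regret of a policy is $\mathrm{OPT}$ minus its expected revenue. The minimax regret $\mathfrak R(M,N,T)$ is the smallest worst-case regret of a policy over instances satisfying (A1) and (A2).

### 2.2. Real time and internal time

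Let no-purchases arrive at rate $1$ in a continuous *real time* $s$, and let each offered product sell at rate $v_{ij}V_i(S_i)^{-\beta_i}$. Counting every event as a customer reproduces (1). The season ends at the $T$-th event, although the analysis may let the process run longer. We drop the index $i$ in statements about one nest.

The *internal time* $t$ of a nest is defined by $ds=V^\beta dt$, where $V$ is the weight on offer. It stands still while nothing is offered, and we put $0^0=0$. In internal time, an offered product sells at the constant rate $v_j$. Its sales therefore equal $\Pi_j(e_j)$, where the $\Pi_j$ are independent Poisson processes of rates $v_j$ and the *exposure* $e_j$ is the internal time for which $j$ has been offered. The seller observes neither clock. By memorylessness, we may restart the clocks and the $\Pi_j$ at each stage of a policy.

The *compensator* of a count is the integral of its rate. For the sales of $j$ it is $v_je_j$. We often use the following consequence of Freedman's (1975) inequality.

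**(P)** W.h.p., a given count and its compensator differ by $O(\sqrt{x\Lambda}+\Lambda)$ whenever one of them is at most $x\le T^2$.

A *curve* is a nondecreasing, concave, Lipschitz function $X$ on $[0,\infty)$ with $X(0)=0$. It describes cumulative sales against internal time. Following it takes real time

$$A(X,t)=\int_0^tX'(\sigma)^\beta\,d\sigma,\qquad A(X)=A(X,\infty).$$

The next lemma says that a lead in internal time carries over to real time.

**Lemma 1.** *Let $X,Y$ be curves, $d\ge0$ and $t<\infty$. If $X\le d+Y$ on $[0,t]$ and $A(X)\le A(Y,t)$, then $X(\infty)\le d+Y(t)$.*

### 2.3. Reduction to booking limits

In this subsection $\bar\gamma<1$. Define the level sets $\mathcal L_0=\emptyset$ and $\mathcal L_m=\{j:r_j\ge1-m/T\}$ for $m\in[T]$. The fraction of $m\in[T]$ with $j\in\mathcal L_m$ is within $1/T$ of $r_j$. So, up to $1/T$ per sale, revenue is the average over $m\in[T]$ of the sales in $\mathcal L_m$.

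The *sell-through curve* of $\mathcal L_m$ is

$$G_m(t)=\sum_{j\in\mathcal L_m}\mathbb E\min\{c_j,\Pi_j(t)\}.$$

Let $\tilde G_m$ be the same sum without expectations. Its compensator is $\check G_m(t)=\sum_{j\in\mathcal L_m}v_j\min\{t,\ell_j\}$, where $\ell_j$ is the time at which $\Pi_j$ reaches $c_j$.

To follow a curve $X$, a nest must make up any deficit of $\mathcal L_m$ with cheaper products. This suggests the definitions

$$y_m(X;G)=\sup_{t\ge0}\,[X(t)-G_m(t)],\qquad \mathrm{Val}(X;G)=X(\infty)-\frac1T\sum_{m=1}^Ty_m(X;G).$$

Note that $X(\infty)=y_0\ge\dots\ge y_T\ge0$. A *plan* is a tuple of curves $(X_1,\dots,X_M)$ with

$$\max_iA_i(X_i)+\sum_iX_i(\infty)\le T.\tag{2}$$

Let $\Phi$ be the supremum of $\sum_i\mathrm{Val}(X_i;G_i)$ over plans.

Only an initial part of each $G_m$ matters. Let $t_m$ be the smaller of $(2T)^{1/\gamma}$ and the first $t$ with $A(G_m,t)=2T$. Since $(G_m')^\gamma\le u$, we have $G_m(t_m)\le2uT$.

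**Lemma 2.** *(a) If $F$ is nondecreasing, $|F-G_m|\le\Delta$ on $[0,t_m]$, and $X$ is a curve with $A(X)\le2T$, then $|\sup(X-F)-y_m(X;G)|\le\Delta+1$.*

*(b) W.h.p., $\tilde G_m$ and $\check G_m$ are within $\Delta_0=\tilde O(\sqrt{uT}+1)$ of $G_m$ on $[0,t_m]$.*

By (A2), the errors $\Delta_0$ of all nests sum to $\tilde O(\sqrt{MT})$.

**Lemma 3.** $\mathrm{OPT}\le\Phi+\tilde O(\sqrt{MT})$.

*Booking limits* for a nest are nonnegative integers $b_0,\dots,b_{T-1}$. The nest offers everything in stock, except that all products outside $\mathcal L_m$ are withdrawn once their combined sales reach $b_m$.

**Lemma 4.** *Let $(X_i)$ be a plan and $y_{im}=y_m(X_i;G_i)$. Suppose that at most $d_i$ units of the stock of nest $i$ are already gone, and that $|b_{im}-(y_{im}-y_{iT})|\le d_i$ for all $m<T$. Then w.h.p. these booking limits earn, from $T$ customers, at least*

$$\sum_i\mathrm{Val}(X_i;G_i)-O\Big(\sum_id_i\Big)-\tilde O(\sqrt{MT}).$$

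## 3. Pilot-based dynamic assortment planning policies

Both policies need an estimate of internal time. Call a stage a *run* of a nest if the offered set only shrinks, changes only right after a sale in that nest, and the stage ends with a no-purchase.

Ignore sales in other nests and divide the events of a run into *bursts*. A burst consists of $Z\ge0$ no-purchases, a sale, $H\ge0$ further sales, and one closing no-purchase. Write $1/\gamma=1+k+\theta$ with $k\ge0$ an integer and $0\le\theta<1$. Give the burst the length

$$\hat w=\mathbf 1\{Z\ge k\}\prod_{h=1}^{Z-k}\Big(1+\frac1{\gamma h}\Big)\prod_{h=1}^{H}\Big(1-\frac\theta h\Big)\ \ge0.\tag{3}$$

The *stamp* of a sale is the total length of the bursts of the run up to and including its own.

**Lemma 5.** *There is $\Gamma=\Lambda^{O(1)}$, with $\Gamma\ge\Lambda$, such that the following hold w.h.p. in a run with at most $T^2$ sales.*

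*(a) If the run has $n$ sales, then for every $t$ the number of sales with stamp at most $t$ and the number with internal time at most $t$ differ by at most $\Gamma\sqrt n$.*

*(b) For a given product $j$ and every $n$, the stamp $\hat t$ of its $n$-th sale satisfies $|v_j\hat t-n|\le\Gamma\sqrt n$.*

The policy for large catalogs assumes $\bar\gamma<1$. Its runs at depth $l$ use a fraction $2^lp$ of the products, each with a fraction $2^{-l}$ of its stock. Cheap products are withdrawn at random moments, so that one run serves all level sets.

**Algorithm 1.** Put $L=\lfloor\log_2(T/M)/(3-2\bar\gamma)\rfloor$ and $p=2^{-L}$. In each nest, order the products by nonincreasing revenue and put

$$\pi_l=2^lp,\qquad q_{jl}=\lfloor2^{-l}c_j\rfloor,\qquad B_l=900\,\Lambda\,pT\,\pi_l^{-\gamma}.$$

1. **Pilot.** The nests work in parallel, and a nest that has finished offers nothing. Each nest performs $\Lambda$ runs at each depth $l=0,\dots,L$.
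   - Each product is sampled independently with probability $\pi_l$. A sampled product is offered while it is in stock and has sold fewer than $q_{jl}$ units in this run.
   - Each no-purchase sounds an *alarm* with probability $1/B_l$. The first sale after an alarm is a *cut*: the product sold and all later products in the order are withdrawn for the rest of the run.
   - The run ends with its $\Lambda$-th alarm.

2. **Estimation.** Let $\hat n_j(t)$ count the sales of $j$ in a run with stamp at most $t$. For a run at depth $l$, put
$$D_m(t)=\frac1p\sum_{j\in\mathcal L_m}\Big[\hat n_j(2^{-l}t)-2\cdot\mathbf 1\{l<L\}\min\{q_{j,l+1},\hat n_j(2^{-l-1}t)\}\Big].$$
Let $\hat G_m(t)$ be the sum over depths of the median of $D_m(t)$ over the runs at that depth.

3. **Fitting.** Let $n$ be the number of pilot sales in the nest, and put $\Delta=\Lambda^{C_1}(\sqrt{n+1}/p+n)$ for a large constant $C_1$. For $m\in[T]$, find the largest integer $t^\circ\le(2T)^{1/\gamma}$ such that some curve is within $\Delta$ of $\hat G_m$ at $1,\dots,t^\circ$. Let $\bar G_m$ be such a curve, linear between integers and constant after $t^\circ$. Put $\bar G_0=0$.

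4. **Selling.** Find a plan that maximizes $\sum_i\mathrm{Val}(X_i;\bar G_i)$ to within $O(M)$. For the rest of the season use the booking limits
$$b_{im}=\big\lceil\big(y_m(X_i;\bar G_i)-y_T(X_i;\bar G_i)\big)^+\big\rceil.$$

### 3.1. Efficient computation of the plan

Step 3 consists of linear feasibility problems. For Step 4, restrict the positive slopes of $X$ to the powers of $1+1/T$ in $[T^{-1/\gamma}/2,\,T^{1/\gamma}]$, and let $x_h$ be the sales made at slope $h$. Then $X(\infty)=\sum_hx_h$ and $A(X)=\sum_hx_hh^{-\gamma}$, and both coordinates of every breakpoint of $X$ are linear in $x$. The function $X-\bar G_m$ is convex between breakpoints, so its supremum is attained at one of them. Since $\bar G_m$ is a minimum of affine functions, Step 4 becomes a linear program of size $T^{O(1)}$.

The restriction costs $O(M)$. In any plan, at most one unit per nest is sold at slopes below $T^{-1/\gamma}$; discard it. Round the other slopes down, keeping the sales made at each. This lowers each curve and raises $A$ by $O(1)$. The rescaling in the proof of Lemma 3 then restores (2).

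### 3.2. Regret analysis

**Theorem 1.** *If $\bar\gamma<1$, then for every $N$ and all stock levels Algorithm 1 has regret*

$$\tilde O\Big(M^{\frac{1-\bar\gamma}{3-2\bar\gamma}}\;T^{\frac{2-\bar\gamma}{3-2\bar\gamma}}\Big).$$

The proof rests on the accuracy of the pilot.

**Lemma 6.** *In each nest, $\mathbb En=\tilde O(puT)$. W.h.p., $|\hat G_m(t)-G_m(t)|\le\Delta$ for all $m$ and all integers $1\le t\le t_m$.*

*Proof of Theorem 1.* On the event of Lemma 6, $t^\circ\ge\lfloor t_m\rfloor$, and $\bar G_m$ is within $2\Delta$ of $G_m$ at the integers up to $t_m$. Both are curves and $G_m$ is $O(1)$-Lipschitz, so they are within $O(\Delta)$ on all of $[0,t_m]$.

By Lemma 2(a), replacing $G$ by $\bar G$ changes every $y_m$ of every plan by $O(\Delta)$. Hence the chosen plan has true value at least $\Phi-O(\sum_i\Delta_i)$. Since $n_i\le\Delta_i$, Lemma 4 applies with $d_i=O(\Delta_i)$. Each customer spent on the pilot costs at most one further unit of revenue.

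Using (A2), the Cauchy–Schwarz inequality and $p\ge M/T$,

$$\sum_i\mathbb E\Delta_i=\tilde O\Big(\sqrt{M(pT+M)}\big/p+pT\Big)=\tilde O\big(\sqrt{MT/p}+pT\big).$$

Every $B_l$ is $\tilde O(p^{1-\bar\gamma}T)$. So w.h.p. the pilot contains $\tilde O(p^{1-\bar\gamma}T)$ no-purchases, and it has $\tilde O(pT)$ sales in expectation. By Lemma 3, the regret is $\tilde O(p^{1-\bar\gamma}T+\sqrt{MT/p})$. With our choice of $p$, both terms have the stated order. ∎

### 3.3. A policy for small catalogs

Now allow $\bar\gamma=1$. Put $K=MN$, and let $j$ range over all $K$ products. We may assume $K\le T/2$. For a vector $x$ of sales, define

$$A_i(x;v)=\int_0^\infty V_i(\{j\text{ in nest }i:x_j>v_jt\})^{\beta_i}\,dt,$$

$$\mathcal X(v)=\{0\le x\le c:\ \max_iA_i(x;v)+\|x\|_1\le T\}.$$

**Lemma 7.** *The set $\mathcal X(v)$ is convex and closed under decreasing coordinates, and $\mathrm{OPT}\le\max_{x\in\mathcal X(v)}r\cdot x$. If $0<\underline v\le v$, then $\mathcal X(\underline v)\subseteq\mathcal X(v)$, and $x\in\mathcal X(v)$ implies $(x_j\underline v_j/v_j)_j\in\mathcal X(\underline v)$.*

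By Lemma 5(b), a product that sells $n\ge1$ units in a run, the last with stamp $\hat t$, yields an estimate

$$(n-\Gamma\sqrt n)^+/\hat t\ \in\ \big[v_j(1-2\Gamma/\sqrt n),\ v_j\big],\tag{4}$$

where $0/0=0$. Let $\underline v_j$ be the largest such estimate so far.

**Algorithm 2.**

1. **Warm-up.** Put $q_0=\lceil16\Gamma^2\rceil$. Offer each product with $c_j\ge q_0$ until it has sold $q_0$ units, and stop at the $\lceil\sqrt{KT}\rceil$-th no-purchase. Discard all products that have sold fewer than $q_0$ units. From now on, $\mathcal X$ refers to the retained products and the stocks $c_j-q_0$.

2. **Phases.** Let $\alpha_1<\alpha_2<\cdots$ be the powers of two in $(K/2T,\,1/2]$, and put $\eta_k=C_2\Gamma\sqrt{T/(K\alpha_k)}$ for a large constant $C_2$. In phase $k$, let $x^k$ maximize
$$r\cdot x+\eta_k\sum_j\log(1+\alpha_kx_j)\quad\text{over }\mathcal X(\underline v).$$
Offer each $j$ until it has sold its quota $\lfloor\alpha_kx_j^k-(\Lambda\alpha_kx_j^k)^{1/2}\rfloor^+$. End the phase at the first no-purchase after all quotas are met, and update $\underline v$.

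**Theorem 2.** *Algorithm 2 has regret $\tilde O(\sqrt{MNT})$.*

*Proof.* All statements hold w.h.p.

*Warm-up.* Let $S_i$ be the set still on offer in nest $i$ when the warm-up ends. The nest made $\tilde O(N)$ sales in real time $\Omega(\sqrt{KT})$, so (P) gives $V_i(S_i)^{\gamma_i}=\tilde O(N/\sqrt{KT})$. Any vector in the original set $\mathcal X(v)$ sells at most $TV_i(S_i)^{\gamma_i}$ units from $S_i$. The other discarded products and the stock used account for $\tilde O(K)$ units. So a maximizer $x^*$ of $r\cdot x$ over the new $\mathcal X(v)$ has $r\cdot x^*\ge\mathrm{OPT}-\tilde O(\sqrt{KT})$. By (4), $v/2\le\underline v\le v$ from now on.

*Execution.* The quotas respect the stocks because $\sum_k\alpha_k<1$. By the Poisson lower tail, product $j$ meets its quota within exposure $\alpha_kx_j^k/v_j$. All quotas are therefore met within real time $\alpha_k\max_iA_i(x^k;v)$. Since $x^k\in\mathcal X(v)$, phase $k$ uses at most $\alpha_kT+\tilde O(\sqrt T)$ customers. It earns at least $\alpha_k\,r\cdot x^k-\tilde O(\sqrt{KT})$. By (4), it ends with

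$$1-\underline v_j/v_j=O\big(\Gamma(1+\alpha_kx_j^k)^{-1/2}\big).\tag{5}$$

*Induction.* Let $\delta_k=\sum_jx_j^*(1-\underline v_j/v_j)$ at the start of phase $k$. We claim that $\delta_k\le K\eta_k$. This holds for $k=1$ because $K\eta_1\ge T$.

Assume it for $k$. The vector $(x_j^*\underline v_j/v_j)_j$ lies in $\mathcal X(\underline v)$ and is at least $x^*/2$. First-order optimality of $x^k$ in its direction gives

$$r\cdot(x^*-x^k)+\frac{\eta_k}2\sum_j\frac{\alpha_kx_j^*}{1+\alpha_kx_j^k}\le\delta_k+K\eta_k\le2K\eta_k.$$

Both terms on the left are nonnegative, so the sum over $j$ is at most $4K$. By (5) and Cauchy–Schwarz, $\delta_{k+1}=O(\Gamma\sqrt{KT/\alpha_k})$. This is at most $K\eta_{k+1}$ if $C_2$ is large.

It follows that $\sum_k\alpha_k\,r\cdot(x^*-x^k)\le2K\sum_k\alpha_k\eta_k=\tilde O(\sqrt{KT})$. Also $\sum_k\alpha_k\ge1-K/T$, and the whole schedule overruns the season by at most $\tilde O(\sqrt{KT})$ customers. ∎

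## 4. A regret lower bound

**Theorem 3.** *For every $\bar\gamma\in(0,1]$ there is a constant $C$ such that, if $N_*\ge\log^CT$, then*

$$\mathfrak R(M,N,T)\ \ge\ \sqrt{MN_*T}\,\big/\log^CT.$$

Theorems 1–3 and the trivial bound $\mathfrak R\le T$ give the main result.

**Corollary 1.** *If $N_*\ge\log^CT$, then $\mathfrak R(M,N,T)=\tilde\Theta(\sqrt{MN_*T})$.*

The rest of this section proves Theorem 3.

### 4.1. Construction of adversarial model parameters

All nests have $\gamma_i=\gamma:=\bar\gamma$. If $\gamma=1$, nests play no role, so we merge them: we replace $N_*$ by $MN_*$ and take $M=1$. For a small constant $\kappa_0$ and a large constant $a$, put

$$n=\lfloor\kappa_0T/M\rfloor,\quad\tau=\Lambda^{-4},\quad\kappa=\Lambda^{-6/\gamma},\quad Q=\lfloor N_*\Lambda^{-a}\rfloor,\quad c=\lfloor\kappa n/Q\rfloor.$$

For large $a$ we have $c\ge\Lambda^{10}$. Consider

$$\mu=c+\Lambda\sqrt c\,(\varsigma_1+\dots+\varsigma_{2\Lambda})\ \in[c/2,2c],$$

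where the $\varsigma_k$ are uniform signs conditioned on the value of their product. The two values give two laws of $\mu$. Define

$$f_\pm(t)=\frac Qn\,\mathbb E_\pm\min\{c,\mathrm{Poisson}(\mu t)\},\qquad\alpha_\pm=\int_0^1(1+f_\pm')^\beta\,dt,$$

with the laws labelled so that $\zeta:=f_+(1)-f_-(1)\ge0$. Note that $0\le f_\pm'\le2\kappa$.

**Lemma 8.** *The two laws have the same moments of all orders below $2\Lambda$, and $Q\sqrt c/n\le\zeta\le4\Lambda^2Q\sqrt c/n$. If $\gamma<1$, then $\alpha_+-\alpha_-=(1+o(1))\beta\zeta$.*

Let $\alpha_0$ be the average of $\alpha_\pm$, and $f_0$ the average of $f_\pm(1)$. Define $T_0$ and $u$ by

$$T=T_0\alpha_0+Mn(1+f_0),\qquad u=n/T_0.\tag{6}$$

Then $T/2\le T_0\le T$ and $Mu\le2\kappa_0$. If $\gamma<1$, put $g=(\alpha_+-\alpha_-)/2$ and $\rho=\beta/2$. If $\gamma=1$, put $g=u\zeta/2$ and $\rho=u/4$. In both cases $g=\Theta(\zeta)$, and we put $\epsilon=g/4$.

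Each nest receives an independent uniform type $\omega_i\in\{+1,-1\}$ and the following products. A product of *relative weight* $w$ has weight $wu^{1/\gamma}$.

| Product | Number | Revenue | Stock | Relative weight |
|---|---|---|---|---|
| Anchor | $1$ | $1$ | $n$ | $1$ |
| Probe | $Q$ | $1$ | $c$ | $\mu/n$, with $\mu$ drawn independently from law $\omega_i$ |
| Discount | $1$ | $\rho$ | $T$ | $\epsilon$ |

All other products have no stock and negligible weight, so (A2) holds.

In a nest of type $+$, the season is slightly too short to sell the anchor's stock, and discount sales displace anchor sales. In a nest of type $-$, there is time to spare, and the discount product should be offered from the start.

In this section we measure real time in units of $T_0$ and sales in units of $n$, and we rescale internal time to match. An offered set of relative weight $w$ then sells at rate $w$ in internal time, and $ds=w^\beta dt$.

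Put $\nu=\Lambda^3/\sqrt n$. We have $Q\sqrt c/n=\Theta(\sqrt{\kappa Q/n})$. Hence, by choosing first $a$ and then $C$ large, we ensure that

$$\zeta\le\kappa,\qquad3g\,(4Q/\kappa)^\beta\le\tau,\qquad\nu=o(\tau g).\tag{7}$$

The middle condition is the source of the critical size. Up to logarithms, it says that $Q^{1/2+\beta}\le\sqrt n$, that is, $Q\le n^{1/(3-2\gamma)}$.

### 4.2. Reduction to testing

Fix a policy. Let $d_i$ be the real time during which the anchor of nest $i$ is not offered. Let $y_i$ be $\epsilon$ times the internal time during which its anchor and its discount product are both offered. Call nest $i$ *mismanaged* if one of the following holds:

- $d_i>3g$;
- $\omega_i=+1$ and $y_i\ge\tau\epsilon/4$;
- $\omega_i=-1$ and $y_i\le(1-\tau/4)\epsilon$.

**Lemma 9.** *Averaged over the construction, the regret is at least $\Omega(n\tau g)$ times the expected number of mismanaged nests, minus $o(Mn\tau g)$.*

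Let $\vartheta_i$ be the first moment at which the anchor of nest $i$ has sold $\lceil\tau n\rceil$ units, or one of its probes has sold $\lceil8\tau c\rceil$ units, or the season ends. Guess $\omega_i=-1$ if, by time $\vartheta_i$, the discount product has sold at least $\tau\epsilon n/2$ units while offered with the anchor. Otherwise guess $\omega_i=+1$.

We claim that w.h.p. the guess is correct unless the nest is mismanaged. For type $+$, this follows from (P).

Suppose the nest has type $-$ and is not mismanaged. W.h.p. the anchor's stock lasts for an exposure of at most $1+\nu$. So the anchor is offered without the discount product for internal time at most $\tau/4+\nu$. Consider the moment at which its exposure reaches $0.9\tau$. W.h.p. the following hold at that moment.

- The anchor has sold fewer than $\tau n$ units.
- Every probe has sold fewer than $8\tau c$ units. Indeed, while a probe is offered, the relative weight on offer is at least $\kappa/4Q$. So its exposure is at most $0.9\tau+d_i(4Q/\kappa)^\beta\le2\tau$, by (7).
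- The discount product has accompanied the anchor for internal time at least $0.6\tau$, and has sold at least $\tau\epsilon n/2$ units in that time.

The first two facts show that this moment precedes $\vartheta_i$. The third proves the claim.

### 4.3. Indistinguishability of the two types

**Lemma 10.** *The laws of the history up to $\vartheta_i$ under $\omega_i=+1$ and under $\omega_i=-1$ are at total variation distance $o(1)$.*

*Proof of Theorem 3.* By Lemma 10, each guess is wrong with probability at least $1/2-o(1)$. So the expected number of mismanaged nests is at least $M/3$. By Lemmas 8 and 9, the average regret is

$$\Omega(Mn\tau g)=\Omega\big(\tau M\sqrt{\kappa Qn}\big)=\tilde\Omega\big(\sqrt{MN_*T}\big).$$

Some instance in the construction has at least this regret. ∎

## 5. Conclusions

With finite inventories, the minimax regret under the nested logit model is $\tilde\Theta(\sqrt{MN_*T})$. The effective catalog size $N_*$ is capped by an amount that depends on how closely products in a nest substitute for one another. Close substitution concentrates demand on a small sample of products, which lets the seller observe the end of the season near its beginning.

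Three questions remain open. The lower bound continues to hold when the $\gamma_i$ are unknown, but both policies use them in (3), and we do not know whether the same rate is then attainable. We have not optimized the logarithmic factors, which decide whether MNL admits regret $o(T)$ uniformly in $N$. Finally, deeper nesting trees offer more ways to accelerate a pilot and may lead to other exponents.

## Proofs of Statements

### EC.1. Proof of Lemma 1

If $\beta=0$, then $X$ is constant after time $A(X)\le t$, and the claim is immediate.

Let $\beta>0$ and suppose that $X(\infty)>d+Y(t)$. For $0\le x<X(\infty)$, let $h(x)>0$ be the right derivative of $X$ at $X^{-1}(x)$. Then $h$ is nonincreasing and $A(X)=\int_0^{X(\infty)}h(x)^{-\gamma}dx$.

By concavity, $z^\beta\le\gamma h^\beta+\beta h^{-\gamma}z$ for all $z\ge0$ and $h>0$. Take $z=Y'(\sigma)$ and $h=h(d+Y(\sigma))\le X'(\sigma)$, and integrate over $[0,t]$:

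$$A(Y,t)\le\gamma A(X)+\beta\int_d^{d+Y(t)}h(x)^{-\gamma}dx<A(X).$$

This contradicts the hypothesis. ∎

### EC.2. Proof of Lemma 2

(a) Let $d=\max_{[0,t_m]}(X-G_m)\ge0$. We claim that $X(\infty)\le d+G_m(t_m)+1$. If $A(G_m,t_m)=2T$, this follows from Lemma 1. Otherwise $t_m=(2T)^{1/\gamma}$. Then $t_mX'(t_m)^\beta\le2T$ gives $X'(t_m)^\gamma\le1/2T$, so $X(\infty)-X(t_m)\le X'(t_m)^\gamma A(X)\le1$.

By monotonicity, $\sup(X-G_m)\in[d,d+1]$ and $\sup(X-F)\in[d-\Delta,d+\Delta+1]$.

(b) Let $Y=\min\{c_j,\Pi_j(t)\}$ and $\lambda\in\mathbb R$. The function $(e^\lambda-1)e^{\lambda y}$ is nondecreasing in $y$, and $\mathbf 1\{y<c_j\}$ is nonincreasing. Hence

$$\frac d{dt}\mathbb Ee^{\lambda Y}=v_j(e^\lambda-1)\,\mathbb E\big[e^{\lambda Y}\mathbf 1\{Y<c_j\}\big]\le(e^\lambda-1)\,\mathbb Ee^{\lambda Y}\cdot\frac d{dt}\mathbb EY.$$

So the moment generating function of $\tilde G_m(t)$ is at most that of a Poisson variable with mean $G_m(t)\le2uT$. Apply the Chernoff bound at $t_m$ and at the integers below it. Interpolate using monotonicity and $G_m'=O(1)$. The claim for $\check G_m$ then follows from (P). ∎

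### EC.3. Proof of Lemma 3

Run any policy, and let the season end at real time $s$. In each nest, view the offered weight as a function of internal time, and let $X$ be the integral of its nonincreasing rearrangement. Then $X$ is a curve with $A(X)\le s$ and $X(\infty)=\sum_jv_je_j$. Since $e_j\le\ell_j$,

$$X(t)\le\sum_jv_j\min\{t,e_j\}\le\check G_m(t)+\sum_{j\notin\mathcal L_m}v_je_j.$$

The compensator of the customer count is $s+\sum_iX_i(\infty)$. By (P), w.h.p. it is at most some $T'=T+\tilde O(\sqrt T)\le2T$. Lemma 2 now gives

$$\sum_{j\in\mathcal L_m}v_je_j\le X(\infty)-y_m(X;G)+\Delta_0+1.$$

Sum over nests, apply (P), and average over $m$. W.h.p. the revenue is at most $\sum_i\mathrm{Val}(X_i;G_i)+\tilde O(\sqrt{MT})$.

Finally, replace each $X_i(t)$ by $\lambda X_i(t/\lambda)$, where $\lambda=T/T'$. This multiplies $A_i(X_i)$ and $X_i(\infty)$ by $\lambda$, so (2) holds. By concavity it lowers the curves, so no $y_m$ increases. The total value falls by at most $T'-T$. ∎

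### EC.4. Proof of Lemma 4

Fix a nest and put $b_T=0$. Let $Y(t)$ be its sales by internal time $t$, extended as a constant once the nest is empty.

At time $t$, let $m$ be the smallest index for which the sales outside $\mathcal L_m$ have reached $b_m$. The index $T$ always qualifies. No product of $\mathcal L_m$ has been withdrawn by a limit, so $Y(t)\ge b_m+\tilde G_m(t)-d$. By Lemma 2, w.h.p. $\tilde G_m\ge X-y_m-\Delta_0-1$ everywhere. Hence $Y\ge X-y_T-2d-\Delta_0-1$.

The compensator $\check Y$ of $Y$ is a curve, because the offered set only shrinks. By (P),

$$\check Y\ge X-y_T-d',\qquad d'=2d+\Delta_0+\tilde O\big(\sqrt{X(\infty)}+1\big).$$

Consider the real time $s=\max_iA_i(X_i)$. Either the nest is already empty, or its internal time $t$ satisfies $A(\check Y,t)=s$ and Lemma 1 applies. In both cases $\check Y$ has reached $X(\infty)-y_T-d'$.

By (P), the nest has sold at least $X(\infty)-y_T-O(d')$ units. At most $b_m\le y_m-y_T+d$ of them lie outside $\mathcal L_m$. So the revenue by real time $s$ is at least $\sum_i\mathrm{Val}(X_i;G_i)-O(\sum_id_i')$.

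By (2) and (P), the number of customers by then is at most

$$s+\tilde O(\sqrt T)+\sum_ib_{i0}\le T+\sum_id_i+\tilde O(\sqrt T).$$

Each customer beyond the $T$-th accounts for at most one unit of revenue. Since $\sum_id_i'=O(\sum_id_i)+\tilde O(\sqrt{MT})$, the lemma follows. ∎

### EC.5. Proof of Lemma 5

Let $V_x$ be the weight on offer just before the $x$-th sale. It is nonincreasing in $x$. Put $\xi_x=V_x\hat w$ if that sale is the first of a burst of length $\hat w$, and $\xi_x=0$ otherwise. The stamp of sale $x$ is $\sum_{y\le x}\xi_y/V_y$.

Let either $\rho_y=1$ for all $y$, or $\rho_y=\min\{1,v_j/V_y\}$. We first show that w.h.p., for all $x$,

$$\Big|\sum_{y\le x}\rho_y(\xi_y-1)\Big|=\tilde O\Big(1+\big(\textstyle\sum_{y\le x}\rho_y\big)^{1/2}\Big).\tag{8}$$

*A burst with frozen weight.* Among no-purchases and sales of this nest, the next event is a sale with probability $\phi=V^\gamma/(1+V^\gamma)\le U/(1+U)$. Generate each event by comparing a fresh uniform variable with $\phi$.

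For a burst, let $V$ and $\phi$ denote the values at its start. Let $H^0\ge H$ be the number of further sales that would occur if $\phi$ stayed frozen, using extra uniform variables if needed. Let $\hat w^0$ be (3) with $H^0$ in place of $H$. Given the past, $Z$ and $H^0$ are independent, with $\Pr[Z=z]=\phi(1-\phi)^z$ and $\Pr[H^0=h]=(1-\phi)\phi^h$.

The binomial series $\sum_{n\ge0}z^n\prod_{h=1}^n(1+b/h)=(1-z)^{-b-1}$ gives

$$\mathbb E\hat w^0=(1-\phi)^k\phi^{-1/\gamma}\cdot(1-\phi)^\theta=\frac1{(1-\phi)V}=\frac{\mathbb E[1+H^0]}V.$$

So the terms $\rho\,(V\hat w^0-1-H^0)$, with $\rho$ taken at the first sale of each burst, are martingale differences.

We have $V\hat w,\,V\hat w^0=O((\phi(1+Z))^{1/\gamma})$. Therefore these terms have conditional second moments $O(\rho^2)$. Moreover, except with probability $e^{-\Omega(\Lambda)}$ per burst, $H^0\le\Lambda$ and $V\hat w,\,V\hat w^0=\tilde O(1)$. Truncating at these levels changes each conditional mean by $e^{-\Omega(\Lambda)}$. Freedman's inequality, applied at dyadic variance levels, bounds the partial sums by the right side of (8).

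*Removing the freezing.* The event $H\ne H^0$ occurs only if a uniform variable falls between the current and the frozen value of $\phi$. The total decrease of $\phi$ is at most $1$, and each burst has at most $\Lambda+1$ sales. So the conditional probabilities of these events sum to $O(\Lambda)$, and w.h.p. they occur $\tilde O(1)$ times. Each changes the sum by $\tilde O(1)$.

The sequence $\rho_y$ is monotone in $[0,1]$. Using the individual $\rho_y$ within bursts, and stopping inside a burst, therefore changes the sum by $O(\Lambda)$. This proves (8).

(b) Up to any sale of $j$, the number $\rho_y=v_j/V_y$ is the conditional probability that sale $y$ is of $j$. At its $n$-th sale, Freedman's inequality gives $\sum\rho_y=n\pm\tilde O(\sqrt n)$. Also $v_j\hat t=\sum\rho_y\xi_y$, so (8) proves the claim.

(a) The internal time of sale $x$ is $\sum_{y\le x}E_y/V_y$, where the $E_y$ are independent standard exponentials. By (P) and (8), for $x\le n$ the $x$-th partial sums of both $E$ and $\xi$ are within some $\delta=\tilde O(\sqrt n)$ of $x$.

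Write $1/V_y=\sum_{0\le z<y}a_z$ with $a_0>0$ and $a_z\ge0$. If $x+4\delta<x'\le n$, then

$$\sum_{y\le x}\frac{E_y}{V_y}=\sum_{z<x}a_z\sum_{z<y\le x}E_y<\sum_{z<x}a_z\sum_{z<y\le x'}\xi_y\le\sum_{y\le x'}\frac{\xi_y}{V_y}.$$

The same holds with $E$ and $\xi$ exchanged. So the two counts differ by at most $4\delta+1$. ∎

### EC.6. Proof of Lemma 6

A run at depth $l$ lasts $\Lambda B_l$ units of real time in expectation, independently of the sample $\mathcal S$. By Jensen's inequality, $\mathbb EV(\mathcal S)^\gamma\le\pi_l^\gamma u$. So the run has at most $900\Lambda^2puT$ expected sales, which proves the first claim.

Fix $m$, an integer $t\le t_m$ and a run at depth $l$, and condition on all earlier runs. Put $Y_j^l=2^l\min\{q_{jl},\Pi_j(2^{-l}t)\}$ for $l\le L$, and $Y_j^{L+1}=0$. The ideal statistic is

$$D^*=\pi_l^{-1}\sum_{j\in\mathcal S\cap\mathcal L_m}(Y_j^l-Y_j^{l+1}).$$

Its means over $l=0,\dots,L$ sum to $G_m(t)$. We bound four sources of error. We use the following consequence of Markov's inequality, valid for $\sigma>0$:

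$$G_m'(\sigma)=\sum_{j\in\mathcal L_m}v_j\Pr[\Pi_j(\sigma)<c_j]\ \ge\ \frac12\sum_{j\in\mathcal L_m}v_j\mathbf 1\{v_j\sigma\le c_j/2\}.\tag{9}$$

*Step 1: sampling error.* Put $\mu=v_jt$, $a_j=\min\{c_j,\mu\}$, $\bar c=2^lq_{jl}$ and $\bar a=\min\{\bar c,\mu\}$. Then $0\le a_j-\bar a\le\min\{2^l,a_j\}$. The variable $2^l\Pi_j(2^{-l}t)$ has mean $\mu$ and variance $2^l\mu$.

If $\mu\le2\bar c$, then $\mathbb E(Y_j^l-\bar a)^2\le2^l\mu\le2^{l+1}\bar a$. If $\mu>2\bar c$, Chebyshev's inequality gives $\mathbb E(Y_j^l-\bar a)^2\le\bar c^2\,2^{l+2}/\mu\le2^{l+1}\bar a$. In both cases

$$\mathbb E(Y_j^l-a_j)^2\le6\cdot2^la_j.$$

For $l<L$, this gives $\mathrm{Var}\,D^*\le\pi_l^{-1}\sum_j\mathbb E(Y_j^l-Y_j^{l+1})^2=O(\sum_ja_j/p)$. The same bound on the variance holds for $l=L$, because $\pi_L=1$. Integrating (9) gives $\sum_{j\in\mathcal L_m}a_j\le4G_m(t)$. So with probability $0.99$, $D^*$ is within $O(\sqrt{G_m(t)/p})$ of its mean.

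*Step 2: stock used by earlier runs.* Let $c_j'$ be the current stock. Replacing $q_{jl}$ by $q_{jl}'=\min\{q_{jl},c_j'\}$ changes $Y_j^l$ by at most $2^l(q_{jl}-c_j')^+\le c_j-c_j'$, and likewise for $Y_j^{l+1}$. By Markov's inequality, with probability $0.99$ this changes $D^*$ by at most $200\sum_j(c_j-c_j')\le200n$.

*Step 3: cuts and the end of the run.* Put $t'=2^{-l}t$. Call the first $q_{jl}'$ points of $\Pi_j$, for $j\in\mathcal S\cap\mathcal L_m$, the *ideal sales*. We show that with probability $0.97$ all ideal sales in $[0,t']$ take place. Their rate is

$$W(\sigma)=\sum_{j\in\mathcal S\cap\mathcal L_m}v_j\mathbf 1\{\Pi_j(\sigma)<q_{jl}'\}.$$

If $v_j\sigma\ge\Lambda q_{jl}$, then $\Pr[\Pi_j(\sigma)<q_{jl}]\le e^{-\Lambda/8}$. Otherwise $v_j\cdot2^l\sigma/2\Lambda\le c_j/2$. By (9),

$$\mathbb EW(\sigma)\le2\pi_l\,G_m'(2^l\sigma/2\Lambda)+U^{1/\gamma}e^{-\Lambda/8}.$$

Now use Jensen's inequality, $A(G_m,t)\le2T$, $t\le(2T)^{1/\gamma}$ and $2^{-l}\pi_l^\beta=p\pi_l^{-\gamma}$. For large $C_0$,

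$$\mathbb E\int_0^{t'}W^\beta d\sigma\le(2\pi_l)^\beta\cdot2\Lambda2^{-l}\cdot2T+1\le B_l/100.\tag{10}$$

An ideal sale in $[0,t']$ can be missed only if one of the following three events occurs.

(i) *A product of $\mathcal L_m$ causes a cut by time $t'$.* Suppose sale $x$ follows an internal waiting time $\delta_x$, during which weight $V_x$ is offered, of which $W_x$ lies in $\mathcal L_m$. Given the past and $\delta_x$, an alarm sounded during the wait with probability at most $\delta_xV_x^\beta/B_l$. Independently, the product sold lies in $\mathcal L_m$ with probability $W_x/V_x$. The product of these two bounds is at most $\delta_xW_x^\beta/B_l$, and $W_x\le W$ throughout the wait. Sum over the sales made by time $t'$. By (10), event (i) has probability at most $0.01$.

(ii) *The run ends with $V^\gamma\ge1/B_l$.* Let $F_k$ be the value of $V\mathbf 1\{V^\gamma\ge1/B_l\}$ at the $k$-th alarm. If $F_k>0$, a sale precedes the next alarm with probability at least $1/2$. That sale is a cut. Its product is chosen in proportion to weight, so the weight before it in the order has mean at most $V/2$. Hence $\mathbb EF_{k+1}\le\frac34\mathbb EF_k$, and event (ii) has probability at most $(3/4)^{\Lambda-1}(UB_l)^{1/\gamma}\le0.01$.

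(iii) *An ideal sale occurs in $[0,t']$ while $W^\gamma<1/B_l$.* At such times $W\le W^\beta/B_l$. By (10), event (iii) has probability at most $0.01$.

These events cover all cases. Without (i), no product of $\mathcal L_m$ is cut by time $t'$. If (ii) also fails and the run ends before $t'$, then $W^\gamma<1/B_l$ from then on.

*Step 4: stamps.* If all ideal sales in $[0,t']$ take place, then $D_m(t)$ computed from true internal times equals the statistic of Step 2. The sales up to a given stamp, and those up to a given internal time, are both initial segments of the sequence of sales. By Lemma 5(a), using stamps changes $D_m(t)$ by $O(\Gamma\sqrt n/p)$.

*Conclusion.* Each run has error $\tilde O(\sqrt{G_m(t)/p}+\sqrt n/p+n)$ with conditional probability at least $0.9$. By Azuma's inequality, w.h.p. every median has such an error. Therefore

$$|\hat G_m(t)-G_m(t)|=\tilde O\big(\sqrt{G_m(t)/p}+\sqrt n/p+n\big).$$

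We always have $|\hat G_m(t)|\le2n/p$, so this bound implies $G_m(t)=\tilde O((n+1)/p)$. Substituting back shows that the error is at most $\Delta$ for large $C_1$. ∎

### EC.7. Proof of Lemma 7

The set function $F(S)=V(S)^\beta$ is monotone and submodular. Its extension $e\mapsto\int_0^\infty F(\{j:e_j>t\})dt$ is monotone, positively homogeneous and convex (Lovász 1983). The quantity $A(x;v)$ is this extension at $e_j=x_j/v_j$, which gives the first two properties.

Under any policy, the exposure vector is the integral over internal time of the indicator of the offered set. By convexity and homogeneity, $x_j=v_je_j$ satisfies $A_i(x;v)\le s$, where $s$ is the real length of the season. The vector $\mathbb Ex$ is the vector of expected sales, and $\mathbb Es+\|\mathbb Ex\|_1=T$. By Jensen's inequality, $\mathbb Ex\in\mathcal X(v)$. This bounds $\mathrm{OPT}$.

In one nest, the curves $X=\sum_j\min\{x_j,\underline v_jt\}$ and $Y=\sum_j\min\{x_j,v_jt\}$ satisfy $X\le Y$ and $X(\infty)=Y(\infty)$. If $A(X)<A(Y)$, choose $t$ with $A(Y,t)=A(X)$. Then $Y(t)<X(\infty)$, contradicting Lemma 1. So $A(x;v)\le A(x;\underline v)$, and $\mathcal X(\underline v)\subseteq\mathcal X(v)$.

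The last claim holds because the rescaled vector has the same exposures and smaller weights. ∎

### EC.8. Proof of Lemma 8

Let $S=\sum_k\varsigma_k$. For any function $h$, the two conditional means of $h(S)$ differ by $\pm2\,\mathbb E[h(S)\prod_k\varsigma_k]$, computed with independent signs. This vanishes for polynomials of degree below $2\Lambda$.

For even $z$, we have $\frac14(|z+2|-2|z|+|z-2|)=\mathbf 1\{z=0\}$. Averaging over the last two signs shows that the two means of $|S|$ differ by

$$2\binom{2\Lambda-2}{\Lambda-1}4^{1-\Lambda}\ge\Lambda^{-1/2}.$$

So the two means of $\min\{c,\mu\}$ differ by at least $\sqrt{c\Lambda}/2$. The function $\mathbb E\min\{c,\mathrm{Poisson}(\mu)\}$ is within $\sqrt{2c}$ of $\min\{c,\mu\}$ and is $1$-Lipschitz in $\mu$. This gives both bounds on $\zeta$.

Let $\psi(z)=\Pr[\mathrm{Poisson}(z)<c]$, which is decreasing with integral $c$. For $c/2\le\mu<\mu'$,

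$$\int_0^1|\mu'\psi(\mu't)-\mu\psi(\mu t)|\,dt\le(\mu'-\mu)+\mu\Big(\frac c\mu-\frac c{\mu'}\Big)\le3(\mu'-\mu).$$

Hence $\int_0^1|f_+'-f_-'|=O(\Lambda^2\zeta)$. The derivative of $(1+z)^\beta$ is $\beta+O(\kappa)$ on $[0,2\kappa]$. So $\alpha_+-\alpha_-=\beta\zeta+O(\kappa\Lambda^2\zeta)$, and $\kappa\Lambda^2=o(1)$. ∎

### EC.9. Proof of Lemma 9

W.h.p., in every nest the anchor's stock lasts for an exposure within $\nu$ of $1$. Also w.h.p., the probes' curve $\sum_j(\mu_j/n)\min\{t,\ell_j\}$ is within $\nu$ of $f_{\omega_i}$ on $[0,2]$. For the latter, apply the argument of Lemma 2(b) given the $\mu_j$, and then Hoeffding's inequality to the conditional means, each of which varies by $O(\Lambda^2\sqrt c/n)$.

We work on these events and those of (P). Their failure contributes $o(1)$ to the regret. By (P), we may count sales and revenue through compensators. Below, $\approx$ and $\gtrsim$ allow an additive error of $o(\tau g)$ per nest.

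*Accounting.* Write the total sales of nest $i$ as $1+f_{\omega_i}(1)-z_i+y_i$, which defines its shortfall $z_i$. Its revenue is at most $1+f_{\omega_i}(1)-z_i+\rho y_i$. Let the season end at real time $s=\alpha_0+\xi$. Counting customers and using (6),

$$\xi=u\sum_i\big(z_i-y_i-\omega_i\zeta/2\big)+O(\nu).\tag{11}$$

*A bound for every policy.* Consider the periods in which the anchor is offered. They last for internal time at most $1+\nu$, so $y_i\le\epsilon(1+\nu)$. Rearrange the weight of the anchor and probes offered in these periods into a curve $X$, as in the proof of Lemma 3.

Put $Y(t)=t+f_{\omega_i}(t)$. Then $X(t)\le Y(\min\{t,1\})+O(\nu)$. Adding the discount product raises $w^\beta$ by at least $\beta\epsilon(1+3\kappa)^{-\gamma}$, so

$$A(X)\le s-d_i-\beta(1-3\kappa)y_i.$$

We have $A(Y,1)=\alpha_{\omega_i}$, and $Y(1)-Y(t)\ge A(Y,1)-A(Y,t)$ for $t\le1$ because $Y'\ge1$. Lemma 1 therefore gives $X(\infty)\le Y(1)-(\alpha_{\omega_i}-A(X))^++O(\nu)$.

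Without the anchor, the nest sells at a real-time rate of at most $\kappa'=(3\kappa)^\gamma=o(\tau)$. Hence

$$z_i\gtrsim(\alpha_{\omega_i}-s+d_i+\beta y_i)^+-\kappa'd_i.\tag{12}$$

*A reference policy.* This policy knows the types. It offers the anchor and all probes in stock, adds the discount product in nests of type $-$, and closes a nest when its anchor sells out. Its revenue attains the accounting bound above, and its expected revenue is at most $\mathrm{OPT}$.

Compare its sales, using Lemma 1, with the curves $t+f_+(t)$ and $(1+\epsilon)t+f_-(t)$ stopped at a time at most $1$. At real time $s$:

- a nest of type $+$ has $y_i=0$ and $z_i\le(1+2\kappa)(\alpha_+-s)^++O(\nu)$;
- a nest of type $-$ has $z_i\approx0$ and $y_i\approx\epsilon$, provided that $s\ge\alpha_-+\beta\epsilon$.

Stars denote the reference policy's values at the end of its season. Put $\Sigma_z=\sum_i(z_i-z_i^*)$ and $\Sigma_y=\sum_i(y_i-y_i^*)$. Relative to the reference policy, the given policy loses at least $n(\Sigma_z-\rho\Sigma_y)$.

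*The case $\gamma<1$.* At the real times $\alpha_0\pm g/4$, the reference policy has served $T\pm T_0g/4+O(Mng)$ customers. For small $\kappa_0$, this gives $|\xi^*|\le g/4$. With (12), it follows that $z_i^*\approx g-\xi^*$ in nests of type $+$.

Suppose first that $\xi>g$. By (11), $\Sigma_z-\Sigma_y\ge g/2u\ge2Mg$. Since $|\Sigma_y|\le Mg$, the loss is at least $nMg$, which suffices.

Now suppose that $\xi\le g$. Put $\bar z_i=z_i-(g-\xi)\mathbf 1\{\omega_i=+1\}$. Let $\eta\le2\kappa_0$ be $u$ times the number of nests of type $+$. By (11), $\Sigma_z\approx\sum_i\bar z_i-\eta(\Sigma_z-\Sigma_y)$. Therefore

$$(1+\eta)(\Sigma_z-\rho\Sigma_y)\approx\sum_i\big[\bar z_i-\rho'(y_i-y_i^*)\big],$$

where $\rho'=\rho(1+\eta)-\eta\in[\beta/4,\beta/2]$ for small $\kappa_0$. By (12), up to $o(\tau g)$ the $i$-th term is at least

$$\tfrac12d_i+\tfrac\beta2y_i\quad\text{for type }+,\qquad\tfrac12(d_i-2g)^++\tfrac\beta4(\epsilon-y_i)\quad\text{for type }-.$$

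Each of these is at least $-o(\tau g)$, and is $\Omega(\tau g)$ if the nest is mismanaged.

*The case $\gamma=1$.* There is one nest, $\alpha_\pm=1$, and $\kappa_0/2\le u\le1/4$. Substituting (11) into (12) gives

$$(1+u)z\gtrsim(\omega g+d+uy)^+-2\kappa'd.$$

For type $+$, substituting (11) into the bound for the reference policy gives $z^*\le g/(1+u)+o(\tau g)$. For type $-$, the reference policy has served fewer than $T$ customers at real time $1$, because $\epsilon\le\zeta/8$. So $z^*\approx0$ and $y^*\approx\epsilon$.

Up to $o(\tau g)$, the loss divided by $n$ is therefore at least $\frac12d+\frac u2y$ for type $+$, and at least $\frac12(d-g)^++\frac u4(\epsilon-y)$ for type $-$. The conclusion follows as before. ∎

### EC.10. Proof of Lemma 10

Change the law of the probes of nest $i$ one at a time. Since $Q\le T$, it suffices to show that each change moves the law of the stopped history by $O(4^{-2\Lambda})$.

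Fix the policy's random seed and all weights except that of one probe $j$, and write $\mu_j=c(1+z)$. Under both laws $|z|\le R/4$, where $R=8\Lambda^2/\sqrt c=o(1)$.

Formula (1) extends analytically to complex $z$ with $|z|\le R$. For a given offer, write the resulting value for outcome $o$ as $P_z(o)=P_0(o)(1+\delta_o)$. These values sum to one, so $\sum_oP_0(o)\delta_o=0$.

At $z=0$, let $\lambda$ be the share of $j$ in the offered weight of nest $i$, and let $P$ be the probability that this nest is chosen. Then $P_0(j)=\lambda P$. From (1), $|\delta_o|$ is $O(|z|)$ for $o=j$, is $O(\lambda|z|)$ for the other products of the nest, and is $O(\lambda P|z|)$ for all other outcomes. Since $|1+\delta|\le1+\mathrm{Re}\,\delta+|\delta|^2/2$,

$$\sum_o|P_z(o)|\le1+O(R^2)\,P_0(j).$$

Also $|P_z(j)|\ge P_0(j)/2$. So there is $\chi=1-O(R^2)$, not depending on the offer, such that

$$\chi|P_z(j)|+\sum_{o\ne j}|P_z(o)|\le1.$$

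For a stopped history $h$, let $P_z(h)$ be the product of these values along $h$, and let $n_j(h)\le\lceil8\tau c\rceil$ be the number of sales of $j$. Induction over the tree of histories gives $\sum_h|P_z(h)|\chi^{n_j(h)}\le1$. Consequently

$$\sum_h|P_z(h)|\le\exp\big(O(\tau cR^2)\big)=O(1)\qquad(|z|\le R).$$

By Cauchy's formula, $P_z=\sum_ka_kz^k$ with $\|a_k\|_1=O(R^{-k})$. Average this series over the two laws of $z$. By Lemma 8, the terms with $k<2\Lambda$ agree. The remaining terms have total norm $O(\sum_{k\ge2\Lambda}4^{-k})=O(4^{-2\Lambda})$. ∎
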